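\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{\mathsf{d}_{\mathrm{TV}}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\xiB}{\xi^{\mathrm{B}}}
\newcommand{\xiC}{\xi^{\mathrm{C}}}
\newcommand{\xiD}{\xi^{\mathrm{D}}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Underdamped Langevin Estimation\\[2pt] at Polynomial Cost without Convexity}}
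\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the unbiased estimation of expectations under the invariant measure $\pi$ of the underdamped Langevin dynamics, when only time-discretized dynamics can be simulated. Ruzayqat, Chada and Jasra obtained a finite variance estimator under assumptions on a coupling of four Markov chains. Explicit bounds in the dimension $d$ have since been proved for strongly convex potentials. We construct an unbiased estimator whose guarantees depend on the mixing of the continuous-time process, with no assumption on any coupling. Its variance is at most that of an ergodic average of the exact stationary dynamics, plus a tolerance which enters the cost logarithmically. For a potential with Lipschitz gradient and Poincar\'e constant $\CP$, and a measurable test function in $L^p(\pi)$, $p>2$, relative variance $\epsilon^2$ is attained with $\widetilde{\mathcal{O}}(\CP(d^{4/3}+d^{1/3}\epsilon^{-2}))$ gradient evaluations in expectation. Under a third derivative bound the factor $d^{1/3}$ becomes $d^{1/4}$, or $d^{1/5}$ if Hessian-vector products are available. The main device is a coupling of two large populations of chains in place of two chains.

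\medskip
\noindent\textbf{Key words}: Underdamped Langevin dynamics, unbiased estimation, Poincar\'e inequality, maximal couplings, multilevel Monte Carlo

\noindent\textbf{AMS subject classifications}: 60J22, 65C05, 65C30, 65C40
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\pi$ be a probability measure on a Euclidean space and $\varphi$ a $\pi$-integrable function. Our aim is to simulate a random variable with mean exactly $\pi(\varphi)$, and to bound its variance and expected cost. Independent copies of such a variable can be averaged to any precision, on as many processors as are available.

A standard way to approximate $\pi(\varphi)$ is to run a discretization of the underdamped Langevin dynamics \cite{cheng}. This leaves two biases, one from the finite burn-in and one from the step-size. The first can be removed by coupling two chains until they meet \cite{glynn,jacob}, and the second by randomizing the level of discretization \cite{mcl,rhee}. Following \cite{heng}, Ruzayqat, Chada and Jasra \cite{rcj} combined the two ideas. Their main result \cite[Proposition 3.1]{rcj} gives an unbiased and finite variance estimator for bounded Lipschitz $\varphi$. It assumes, uniformly over the levels, geometric ergodicity of the discretized kernels, geometric tails of the meeting times and closeness of consecutive levels. The expected cost is finite if a rate in these assumptions is large enough. That rate is estimated numerically, and the dependence on the dimension $d$ is not studied.

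The strongest quantitative result for this problem that we know of is due to Chada, Leimkuhler, Paulin and Whalley \cite{ububu}. Their unbiased estimator has error $\epsilon$ at expected cost $\mathcal{O}(d^{1/4}\epsilon^{-2})$, for Lipschitz $\varphi$ and a strongly convex potential with bounds on its second and third derivatives. Convexity serves to bring synchronously coupled trajectories together. Contractivity is also assumed in the recent efficiency bounds of \cite{lagged}. The multilevel method of \cite{fang} avoids it by a change of measure, but is biased.

For biased sampling much less is needed. A Poincar\'e inequality gives polynomial complexity \cite{zhang}, and faster samplers have been found recently \cite{ccrz,guo,yuan}. However, a Poincar\'e inequality says that the laws of two chains become close, and does not say how to make the chains meet. On finite state spaces, G\"obel, Liu, Manurangsi and Pappik \cite{gobel} pass from rapid mixing to exact sampling by carrying out an exponentially long computation with exponentially small probability. That computation evaluates the law of the chain exactly, and they leave continuous spaces open. To our knowledge, no unbiased estimator has been shown to have polynomial complexity for all smooth targets that satisfy a Poincar\'e inequality.

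\subsection{Contributions}

We give such an estimator. It has the randomized single-term form used in \cite{rcj}, with different increments. Our main result, Theorem \ref{thm:main}, bounds its variance by that of the ergodic average of the exact stationary dynamics, plus an arbitrary tolerance, at an explicit expected cost. The assumptions concern only the continuous-time process. The force need not be a gradient or globally Lipschitz, and the discretized chains need not be ergodic. Badly chosen tuning parameters can increase the variance, but the estimator remains unbiased with finite variance and finite expected cost.

The consequences for potentials with Lipschitz gradient (Corollary \ref{cor:poincare}) are compared with earlier work below. Logarithms and condition numbers are suppressed.
\begin{center}\small
\begin{tabular}{llll}
\hline
 & Assumptions & Test functions & Expected cost\\
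\hline
\cite{rcj} & on four coupled chains & bounded Lipschitz & not quantified in $d$\\
\cite{ububu} & strong convexity, third derivative & Lipschitz & $d^{1/4}\epsilon^{-2}$\\
Here & Poincar\'e & $L^p(\pi)$, $p>2$ & $d^{4/3}+d^{1/3}\epsilon^{-2}$\\
Here & Poincar\'e, third derivative & $L^p(\pi)$, $p>2$ & $d^{4/3}+d^{1/4}\epsilon^{-2}$\\
Here & the same, Hessian-vector products & $L^p(\pi)$, $p>2$ & $d^{4/3}+d^{1/5}\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}
The term $d^{4/3}$ is a burn-in. It has the order of the bound in \cite[Theorem 3.2(i)]{ccrz} for one biased sample, from a cold start, of a log-concave target with a Poincar\'e inequality. Because of this term, the bound of \cite{ububu} remains smaller for strongly convex potentials and moderate $\epsilon$.

The exponents $1/3$ and $1/5$ come from the path-space rejection sampler of Chen, Chewi, Rakhlin and Zhang \cite{ccrz}, which has a small bias. We use a variant of it that can be coupled to an unadjusted chain. The principle of a rare and very expensive correction is that of \cite{gobel}. What we add is a correction that can be simulated from the discretized dynamics alone, and whose variance times cost is small under mixing alone.

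\subsection{Outline}

Section \ref{sec:approach} constructs the estimator. Section \ref{sec:theory} gives the assumptions and results, and Section \ref{sec:examples} checks the assumptions on several models, including those of \cite{rcj}. Section \ref{sec:conc} lists some open questions. The proofs are in Appendix \ref{app:proofs} and the subroutines in Appendix \ref{app:algs}.

\section{Approach}\label{sec:approach}

We first fix notation and describe the dynamics. We then introduce a cheap way to imitate a very fine discretization, followed by the corrections that remove all bias.

\subsection{Notations}

Points of $\mathsf{Z}=\R^{2d}$ are written $z=(x,v)$. The bounded measurable functions are $\mathcal{B}_b(\mathsf{Z})$, with supremum norm $\|\cdot\|$, and $\|\cdot\|_r$ is the norm of $L^r(\pi)$. For matrices, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{F}}$ are the operator and Frobenius norms. We set $\Delta_l=2^{-l}$, $\fl{t}{l}=\Delta_l\lfloor t/\Delta_l\rfloor$ and $[y]_c=\max\{-c,\min\{y,c\}\}$. For probability measures $\nu,\nu'$, let $\tv(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$ and $\Hel^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. We use the elementary inequalities
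\begin{equation}\label{eq:hell}
\tv\le\Hel,\qquad \Hel^2(\nu,\nu')\le\mathrm{KL}(\nu|\nu'),\qquad \nu'(f)\le2\nu(f)+2\|f\|\Hel^2(\nu,\nu')\quad(f\ge0).
\end{equation}
The letter $C$ denotes a universal constant, which may change from line to line. The \emph{cost} of a procedure is the number of evaluations of the force $b$ below, plus the number of products of $\nabla b(x)$ with a vector if any are used. Real arithmetic and Gaussian sampling are taken to be exact.

\subsection{Framework}

Fix $\kappa,\sigma>0$ and $b:\R^d\to\R^d$. All our processes $Z=(X,V)$ solve
\begin{equation}\label{eq:dyn}
dX_t=V_t\,dt,\qquad dV_t=(\beta_t-\kappa V_t)\,dt+\sigma\,dB_t,
\end{equation}
where $B$ is a Brownian motion and the force $\beta_t$ is a function of the path up to time $t$. The underdamped Langevin dynamics is the case $\beta_t=b(X_t)$. We write $\PP_\nu$ for its law when $Z_0\sim\nu$, $\E_\nu$ for the expectation, $P_t$ for the semigroup and $\pi$ for the invariant probability. If $b=-\nabla U$ and $\sigma^2=2\kappa$, then $\pi=\tilde\pi\otimes\mathcal{N}(0,I_d)$ with $\tilde\pi\propto e^{-U}$.

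The discretization at level $l$ is the case $\beta_t=b(X_{\fl{t}{l}})$, as in \cite{cheng}, and its law is $\Q^l_\nu$. One step from $z$ costs one evaluation of $b$. It has an explicit Gaussian law $\mathcal{N}(F_l(z),\Sigma_l)$, whose covariance does not depend on $z$. On $[0,T]$, $T\in\mathbb{N}$, the log-density of $\Q^l_\nu$ relative to the law with $\beta=0$ is
\begin{equation}\label{eq:loglik}
\mathcal{G}_l=\frac1{\sigma^2}\sum_{s\in\Delta_l\mathbb{N}_0,\ s<T}\Big\{b(X_s)\cdot\big(V_{s+\Delta_l}-V_s+\kappa(X_{s+\Delta_l}-X_s)\big)-\frac{\Delta_l}{2}|b(X_s)|^2\Big\}.
\end{equation}
It depends only on the values of the path on the grid.

\subsection{A Multilevel Rejection Step}\label{sec:block}

Fix a fine level $l_*\ge1$ and a coarse level $\lambda\in\{0,\dots,l_*\}$. We wish to imitate $\Q^{l_*}_z$ on a \emph{block} $[0,h]$, $h=\Delta_\lambda$, at a cost of order $l_*$ instead of $2^{l_*-\lambda}$. Let $\vartheta_t$ be one of the following \emph{predictors} of $b(X_t)-b(x)$:
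\[
\text{(P0)}\ \ \vartheta_t=0,\qquad
\text{(P1)}\ \ \vartheta_t=t\,\frac{b(x+\Delta_{l_*}v)-b(x)}{\Delta_{l_*}},\qquad
\text{(P2)}\ \ \vartheta_t=\nabla b(x)(\tilde X_t-x).
\]
Here $\tilde Z=(\tilde X,\tilde V)$ is the path with the effect of the predictor taken out,
\begin{equation}\label{eq:tilde}
\tilde V_t=V_t-\int_0^te^{-\kappa(t-s)}\vartheta_{\fl{s}{l_*}}ds,\qquad \tilde X_t=x+\int_0^t\tilde V_s\,ds.
\end{equation}
For (P2), these relations determine $\tilde Z$ and $\vartheta$ from $Z$ one fine step at a time. Define the residual $\rho_t=b(X_t)-b(x)-\vartheta_t$. For $\lambda\le j\le l_*$, let $\K^j_z$ be the law of \eqref{eq:dyn} on the block with force
\[
\beta^j_t=b(x)+\vartheta_{\fl{t}{l_*}}+\rho_{\fl{t}{j}}.
\]
Then $\K^{l_*}_z=\Q^{l_*}_z$. Under $\K^\lambda_z$, the process $\tilde Z$ has the Gaussian law $\Q^\lambda_z$, and $Z$ is recovered from \eqref{eq:tilde}. If $W$ is the Brownian motion that drives $\tilde Z$, then
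\[
G_j:=\log\frac{d\K^j_z}{d\K^\lambda_z}=\sum_{s\in\Delta_j\mathbb{N}_0,\ s<h}\Big\{\frac1\sigma\rho_s\cdot(W_{s+\Delta_j}-W_s)-\frac{\Delta_j}{2\sigma^2}|\rho_s|^2\Big\}.
\]
Each value of $Z_s$ or $\rho_s$ has bounded cost. For (P2), this is because $\nabla b(x)$ can be taken outside the time integrals in \eqref{eq:tilde}. Hence $G_j$ costs at most $C/c_j$, where $c_j=2^{\lambda-j}$. With sums over $\lambda<j\le l_*$, set $\bar c=\sum_jc_j<1$ and
\begin{equation}\label{eq:weights}
w=\exp(G_{l_*}-\bar c),\qquad \bar w=\exp\Big(\sum_j[G_j-G_{j-1}]_{c_j}-\bar c\Big)\in[e^{-2},1].
\end{equation}
Algorithm \ref{alg:block} proposes from $\K^\lambda_z$ and accepts with probability $\bar w$. It tests one level at a time, and the test at level $j$ requires a computation with probability at most $2c_j$. Since $\bar w=w$ unless an increment is clipped, the output is nearly distributed as under $\Q^{l_*}_z$. Algorithm \ref{alg:coupled} couples it to an exact draw from $\Q^{l_*}_z$.

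Rejection sampling of diffusion paths goes back to \cite{beskos}. The use of clipping, and the proposals behind (P0) and (P2), are taken from \cite{ccrz}. The level-by-level test is a form of delayed acceptance \cite{banterle,christen}. Couplings of rejection samplers are studied in \cite{corenflos}.

\subsection{Method}

\subsubsection{Overall Strategy}

The parameters are an initial law $\mu$, integers $k,m,l_*\ge1$, two levels $l_0,l_1\in\{0,\dots,l_*\}$ and a predictor. For $l\ge l_*$ set
\[
t_l=\lceil k2^{(l-l_*)/8}\rceil,\qquad T_l=2t_{l+1}+m,\qquad N_l=2^{16dl}.
\]
Let $\Phi_s(Z)=\frac1m\sum_{i=0}^{m-1}\varphi(Z_{s+i})$ and $\theta_l(s)=\Q^l_\mu(\Phi_s)$. As in \cite{ububu,gilesetal}, the burn-in grows with the level. We will show that
\begin{equation}\label{eq:telescope}
\pi(\varphi)=\theta_{l_*}(2k)+\sum_{l\ge l_*}\{\theta_{l+1}(2t_{l+1})-\theta_l(2t_{l+1})\}+\sum_{l\ge l_*}\{\theta_l(2t_{l+1})-\theta_l(2t_l)\}.
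\end{equation}
For each increment we need an unbiased estimator whose second moment, multiplied by its cost, is small and decays geometrically in $l$.

\subsubsection{Unbiased Approximation of the First Term}

Start from $\mu$ and iterate Algorithm \ref{alg:block}. Use $\lambda=l_0$ and (P0) up to time $2k$, and then $\lambda=l_1$ and the chosen predictor up to time $2k+m-1$. Let $\xi_0$ be the value of $\Phi_{2k}$ on this \emph{cheap chain}.

Next, run a cheap chain and a \emph{fine chain} of law $\Q^{l_*}_\mu$ from the same initial point. Use Algorithm \ref{alg:coupled} as long as they agree, and run them independently afterwards. Let $\xiC$ be $\Phi_{2k}$ of the fine chain minus $\Phi_{2k}$ of the cheap chain. Then $\E[\xi_0]+\E[\xiC]=\theta_{l_*}(2k)$.

\subsubsection{Unbiased Approximation of the Discretization Increments}

Draw one path on $[0,T_l]$ from the mixture $\frac12(\Q^l_\mu+\Q^{l+1}_\mu)$, record it on the grid of level $l+1$, and set
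\begin{equation}\label{eq:xiD}
\xiD_l=2\tanh\Big(\frac{\mathcal{G}_{l+1}-\mathcal{G}_l}{2}\Big)\,\Phi_{2t_{l+1}}(Z).
\end{equation}
The first factor is the density of $\Q^{l+1}_\mu-\Q^l_\mu$ relative to the mixture, so $\E[\xiD_l]=\theta_{l+1}(2t_{l+1})-\theta_l(2t_{l+1})$. This combines the multilevel change of measure \cite{giles} with the mixture weights of \cite{veach}. The weight is bounded by $2$, even if the discretization is unstable.

\subsubsection{Unbiased Approximation of the Burn-in Increments}

Two given chains may be hard to bring together. However, if two very large samples have nearly the same law, then most members of one have a close neighbour in the other. Algorithm \ref{alg:pop} therefore runs two populations of $N_l$ chains, for two different lengths of time, and pairs the neighbours. It applies a maximal coupling to each pair for one step, and continues with common noise. Its output $\xiB_l$ is the average difference over the pairs. The pairing only permutes the terms of a sum, so $\E[\xiB_l]=\theta_l(2t_{l+1})-\theta_l(2t_l)$. Matching nearby particles is a familiar device for coupled particle filters \cite{sen}.

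The gain comes from two effects. Only a fraction of order $T_l\Delta_l^2$ of the pairs fail to meet. These pairs then run for long enough to forget their positions, so their contributions are nearly centred and average out. The second moment is thus of order $T_l\Delta_l^2/N_l$, and the cost is of order $N_lT_l/\Delta_l$. The population size, which is exponential in $d$, cancels in the product.

\subsubsection{Final Methodology and Estimator}

Attach to the corrections $\xiC$, $\xiD_l$ and $\xiB_l$, $l\ge l_*$, the probabilities
\begin{equation}\label{eq:probs}
p^{\mathrm{D}}_l=\frac{2^{-(l-l_*)/8}\Delta_l}{30\,T_l},\qquad p^{\mathrm{B}}_l=\frac{p^{\mathrm{D}}_l}{N_l},\qquad p^{\mathrm{C}}=p^{\mathrm{D}}_{l_*}.
\end{equation}
Their sum is less than one, since $\sum_{i\ge0}2^{-i/8}<13$. We enumerate the corrections and their probabilities as $(\xi_i,p_i)_{i\ge1}$.

\begin{alg}[Unbiased estimator]\label{alg:final}\leavevmode
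\begin{enumerate}
\item Simulate $\xi_0$.
\item Independently, draw $I$ with $\PP(I=i)=p_i$ for $i\ge1$, and $I=0$ with the remaining probability.
\item If $I=0$, output $\widehat\pi(\varphi)=\xi_0$. Otherwise simulate $\xi_I$ with fresh randomness and output $\widehat\pi(\varphi)=\xi_0+\xi_I/p_I$.
\end{enumerate}
\end{alg}

The output is the integral of $\varphi$ against a random signed measure with finite support, which does not depend on $\varphi$. When $l_0=l_1=l_*$, the cheap chain is the unadjusted chain of level $l_*$ and $\xiC=0$.

\section{Theoretical Properties}\label{sec:theory}

This section states the assumptions and the results. All proofs are deferred to Appendix \ref{app:proofs}.

\subsection{Assumptions}

Define
\[
\Lambda_r=\Big(\int|\nabla b(x)v|^r\pi(dz)\Big)^{1/r},\qquad \alpha(t)=\sup_{\|f\|\le1}\|P_tf-\pi(f)\|_1 ,
\]
and let $R^2$ be the trace of the covariance matrix of $\pi$.
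\begin{itemize}
\item[\textbf{(A1)}] The force $b$ is continuously differentiable. The dynamics does not explode from any initial point, and has an invariant probability $\pi$ with $R<\infty$ and $\Lambda_r<\infty$ for all $r<\infty$. The initial law satisfies $\mu\le M\pi$ for some $M<\infty$.
\item[\textbf{(A2)}] For every $r>0$, $t^r\alpha(t)\to0$ as $t\to\infty$.
\item[\textbf{(A3)}] There is an integer $\tau\ge1$ such that $\|P_\tau f\|_2\le\frac14\|f\|_2$ for all $f\in L^2(\pi)$ with $\pi(f)=0$.
\end{itemize}

\subsection{Discussion of Assumptions}

The moment conditions in (A1) hold if $\nabla b$ grows polynomially and $\pi$ has all moments. The constant $M$ is typically exponential in $d$, and only its logarithm will appear. Assumption (A2) allows mixing that is slower than exponential. Assumption (A3) says that $\tau$ is a relaxation time. It implies $\alpha(t)\le4^{-\lfloor t/\tau\rfloor}$, and hence (A2). When $\nabla U$ is Lipschitz, we derive (A3) from a Poincar\'e inequality in Lemma \ref{lem:gap}.

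For other potentials one can use the following consequence of \cite[Theorem 1]{clw}. Let $b=-\nabla U$ and $\sigma^2=2\kappa$. Suppose that $\tilde\pi$ has a finite Poincar\'e constant $\CP$ and that, for some $K<\infty$ and $a>1$,
\begin{equation}\label{eq:clw}
\|\nabla^2U\|_{\mathrm{op}}\le K(1+|\nabla U|),\qquad \lim_{|x|\to\infty}U(x)/|x|^a=\infty.
\end{equation}
Then (A3) holds. If moreover $U$ is convex, $\CP\ge1$ and $\kappa=\CP^{-1/2}$, then it holds with $\tau\le C\CP^{1/2}$.

\subsection{Main Result and Implications}

Let $\mathsf{v}_m(\varphi)$ be the variance of $\frac1m\sum_{i=0}^{m-1}\varphi(Z_i)$ under $\PP_\pi$. This is the variance one would obtain by starting in equilibrium and solving the dynamics exactly. Set
\begin{equation}\label{eq:qS}
q=\lceil40d+8l_*+2\log_2M\rceil,\qquad S=\max\{d,\,k+m,\,\kappa,\,\sigma^{-1},\,\Lambda_q,\,R\}.
\end{equation}
For the residual $\rho$ of the chosen predictor, set
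\[
\Gamma=\sup_{0\le t\le\Delta_{l_1}}\E_\pi\big[|\dot\rho_t|^{8l_*}\big]^{1/(8l_*)}.
\]
For (P0) this is $\Lambda_{8l_*}$.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}
\item Assume (A1) and (A2). For every choice of the parameters and every $\varphi\in\mathcal{B}_b(\mathsf{Z})$, $\widehat\pi(\varphi)$ is an unbiased estimator of $\pi(\varphi)$ with finite variance. Its expected cost is at most $Cl_*(k2^{l_0}+m2^{l_1})$.
\item There is a universal constant $C_0$ with the following property. Assume (A1) and (A3), let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:tuning}
2^{l_*}\ge\frac{C_0S^6}{\delta},\quad k\ge C_0\tau(dl_*+\log M),\quad 2^{3l_0}\ge\frac{C_0l_*\Lambda_q^2}{\sigma^2},\quad 2^{3l_1}\ge\frac{C_0l_*\Gamma^2}{\sigma^2}.
\end{equation}
Then, for every $\varphi\in\mathcal{B}_b(\mathsf{Z})$,
\[
\Var[\widehat\pi(\varphi)]\le\mathsf{v}_m(\varphi)+\delta\|\varphi\|^2\le\min\Big\{1,\frac{3\tau}{m}\Big\}\Var_\pi(\varphi)+\delta\|\varphi\|^2 .
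\]
\end{enumerate}
\end{thm}

We now specialize to potentials with Lipschitz gradient. Space is rescaled so that the Lipschitz constant is one, and $\CP$ then plays the role of a condition number.

\begin{cor}\label{cor:poincare}
Let $U\in C^2(\R^d)$ with $\|\nabla^2U\|_{\mathrm{op}}\le1$. Suppose that $\Var_{\tilde\pi}(f)\le\CP\,\tilde\pi(|\nabla f|^2)$ for all bounded Lipschitz $f$, where $\CP\ge1$, and that a point $x_0$ with $U(x_0)\le\inf U+d$ is given. Take $b=-\nabla U$, $\kappa=1$ and $\sigma^2=2$. Let $p>2$ and $\epsilon,\delta\in(0,1)$. For every measurable $\varphi$ with $\|\varphi\|_p\le1$, there is an unbiased estimator of $\pi(\varphi)$ with variance at most $\epsilon^2\Var_\pi(\varphi)+\delta$ and expected cost at most
\[
C(p)\,\CP\big(d^{4/3}+\mathsf{D}\,\epsilon^{-2}\big)\log^3\Big(\frac{e\,dL\CP}{\epsilon\delta}\Big).
\]
Here $C(p)$ depends only on $p$, and $\mathsf{D}$ and $L$ are as follows.
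\begin{enumerate}
\item[(a)] In general, $L=1$ and $\mathsf{D}=\max\{1,\sup_x\|\nabla^2U(x)\|_{\mathrm{F}}^{2/3}\}\le d^{1/3}$. Only gradients are used.
\item[(b)] If $U\in C^3(\R^d)$ and $\|\nabla^2U(x)-\nabla^2U(y)\|_{\mathrm{F}}\le L|x-y|$ with $L\ge1$, one may take $\mathsf{D}=(L^2d)^{1/4}$. Only gradients are used.
\item[(c)] Under the condition in (b), and using Hessian-vector products, one may take $\mathsf{D}=(L^2d)^{1/5}$.
\end{enumerate}
\end{cor}

The condition in (b) is the third derivative condition of \cite{ububu,ccrz}. In (a), the coefficient of $\epsilon^{-2}$ grows only logarithmically with $d$ when the Hessian has bounded Frobenius norm. The next statement covers unbounded test functions for forces that are not globally Lipschitz.

\begin{cor}\label{cor:lp}
Assume (A1) and (A3), and that $\Lambda_r$ grows at most polynomially in $r$. For every $p>2$ and $\varphi\in L^p(\pi)$, there is an unbiased estimator of $\pi(\varphi)$ which only evaluates $b$ and $\varphi$, and has finite variance and finite expected cost.
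\end{cor}

\begin{rem}\label{rem:tail}
The bounds concern the expected cost. The corrections $\xiB_l$ take a time that is exponential in $d$, and are selected with a correspondingly small probability, so the cost has a heavy tail. Knowledge of $\tau$ and $M$ is needed for the variance bound in part 2, but not for part 1.
\end{rem}

\section{Examples}\label{sec:examples}

We take $b=-\nabla U$ and $\sigma^2=2\kappa$ throughout. In each example the energy $U(x)+|v|^2/2$ rules out explosion, $\nabla^2U$ grows at most polynomially, and $\pi$ has a continuous positive density and all moments. Thus (A1) holds with $\mu$ uniform on a ball.

\subsection{Logistic Regression, Double-Well and Ginzburg-Landau Models}

These are the three models simulated in \cite{rcj}. Logistic regression with a Gaussian prior has a strongly convex potential with bounded Hessian, so Corollary \ref{cor:poincare} applies after rescaling.

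The double-well potential is $|x|^4/4-|x|^2/2$. The lattice Ginzburg-Landau potential is a sum of one-dimensional quartic wells and a non-negative quadratic form. Each is a bounded perturbation of a strongly convex function, so a Poincar\'e inequality holds, and each satisfies \eqref{eq:clw}. The tails of $\pi$ are sub-Gaussian, so $\Lambda_r$ grows polynomially. Corollary \ref{cor:lp} therefore applies. It covers the coordinate functions used in the experiments of \cite{rcj}, which are unbounded and so lie outside the main result there.

\subsection{A Multimodal Model}

Let $U(x)=\sum_{i=1}^d\{x_i^2/2-\log\cosh(2x_i)\}$, which has $2^d$ local minima. By tensorization, its Poincar\'e constant does not depend on $d$. The same is true of the two derivative bounds in Corollary \ref{cor:poincare}(b). The expected cost is $\widetilde{\mathcal{O}}(d^{4/3}+d^{1/4}\epsilon^{-2})$ gradient evaluations. The product structure is not used by the algorithm. The bound persists if one adds to $U$ a function whose supremum norm and corresponding derivative bounds do not depend on $d$.

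\section{Conclusion}\label{sec:conc}

Both biases of the discretized underdamped Langevin dynamics can be removed under a mixing assumption on the continuous-time process. For smooth potentials, a Poincar\'e inequality suffices for an expected cost that is polynomial in the dimension.

Several questions remain. We have not tried to make the corrections practical, and it would be useful to know whether populations of polynomial size can suffice. Under a logarithmic Sobolev inequality, one may hope to shorten the burn-in by a factor of $d$. Finally, we do not know whether the faster biased samplers of \cite{guo,yuan} can be corrected at no extra cost.

\appendix

\section{Proofs}\label{app:proofs}

We assume (A1) throughout. Until Section \ref{app:cor} we take $\|\varphi\|\le1$. With $q,S$ as in \eqref{eq:qS}, set
\[
\eta_l^2=T_lS^4\Delta_l^2 .
\]
We note that $T_l\le5S2^{(l-l_*)/8}$, that $\alpha$ is non-increasing, and that
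\begin{equation}\label{eq:mix}
\mu P_s\le M\pi,\qquad |\mu P_s(f)-\pi(f)|\le M\alpha(s)\|f\|.
\end{equation}

\subsection{Changes of Measure}

For a force $\beta$ on a finite time interval, let $\PP^\beta_\nu$ be the law of \eqref{eq:dyn}. Put $u_t=(\beta_t-b(X_t))/\sigma$, and call $A=\int|u_t|^2dt$ the \emph{energy} of $\beta$. For every force used below, the solution is unique and does not explode, and $\int|\beta_t|^2dt$ is finite on every continuous path. We may therefore apply Girsanov's theorem in the form of \cite[Theorem 7.7]{liptser} to the process $(V_t-V_0+\kappa(X_t-X_0))/\sigma$, which determines $Z$ given $Z_0$. It shows that $\PP^\beta_\nu$ and $\PP_\nu$ are equivalent, with
\begin{equation}\label{eq:girsanov}
\mathcal{E}:=\frac{d\PP^\beta_\nu}{d\PP_\nu}=\exp\Big(\int u_t\cdot dB_t-\frac A2\Big),
\end{equation}
where $B$ is the driving noise under $\PP_\nu$. If $A\le a$ on every path, comparison with the stochastic exponential of $ru$ gives
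\begin{equation}\label{eq:moments}
\E_\nu[\mathcal{E}^r]\le e^{r(r-1)a/2},\qquad r\ge1.
\end{equation}

\begin{lem}\label{lem:stop}
For every event $E$, $\PP^\beta_\nu(E)\le\{e\,\PP_\nu(E\cup\{A\ge1\})\}^{1/2}$.
\end{lem}

\begin{proof}
Let $\bar\beta$ equal $\beta$ until the accumulated energy reaches $1$, and $b(X_t)$ afterwards. The laws $\PP^\beta_\nu$ and $\PP^{\bar\beta}_\nu$ agree up to this stopping time, so they give the same mass to $E\cup\{A\ge1\}$. Now apply the Cauchy-Schwarz inequality and \eqref{eq:moments} to $\bar\beta$.
\end{proof}

Let $A_j(t)=\sigma^{-2}\int_0^t|b(X_{\fl{s}{j}})-b(X_s)|^2ds$ be the energy of the discretization at level $j$.

\begin{lem}\label{lem:energy}
Let $j\ge l\ge l_*$, $\nu\le M\pi$ and $a>0$. For the laws on $[0,T_l]$,
\[
\PP_\nu(A_j(T_l)\ge a)\le M(\eta_l^2/a)^{q/2},\qquad
\Hel^2(\PP_\nu,\Q^j_\nu)=\int\Hel^2(\PP_z,\Q^j_z)\,\nu(dz)\le\eta_l^2 .
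\]
Moreover $\E[(\xiD_l)^2]\le16\eta_l^2$.
\end{lem}

\begin{proof}
We have $b(X_s)-b(X_{\fl{s}{j}})=\int_{\fl{s}{j}}^s\nabla b(X_t)V_t\,dt$. By stationarity and Minkowski's inequality,
\[
\E_\pi[A_j(T_l)^{q/2}]^{2/q}\le T_l\Delta_j^2\Lambda_q^2/\sigma^2\le\eta_l^2.
\]
Since $\PP_\nu\le M\PP_\pi$, Markov's inequality gives the first claim. Also $\E_\nu[A_j(T_l)]\le M^{2/q}\eta_l^2\le2\eta_l^2$. By \eqref{eq:girsanov}, $\mathrm{KL}(\PP_\nu|\Q^j_\nu)=\frac12\E_\nu[A_j(T_l)]$, and \eqref{eq:hell} gives the second claim. Finally, if $f_0,f_1$ are densities of $\Q^l_\mu,\Q^{l+1}_\mu$, then
\[
\E[(\xiD_l)^2]\le2\int\frac{(f_1-f_0)^2}{f_1+f_0}\le4\Hel^2(\Q^l_\mu,\Q^{l+1}_\mu)\le16\eta_l^2 .\qedhere
\]
\end{proof}

\subsection{The Burn-in Increments}

Let $P_t^*$ be the adjoint of $P_t$ in $L^2(\pi)$. We call a level $l\ge l_*$ \emph{regular} if $40T_l^2S^4\Delta_l\le1$ and there are integers $n,\tau'\ge1$ and a number $\zeta\ge0$ such that
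\begin{gather}
n\tau'\le t_l-1,\qquad M\{2^{-n}+\zeta+\alpha(t_l)\}\le\Delta_l^{9d},\label{eq:reg1}\\
\|P_{\tau'}^*g\|_2\le\tfrac14\|g\|_2+\zeta\|g\|_4\quad\text{for all $g\in L^4(\pi)$ with $\pi(g)=0$}.\label{eq:reg2}
\end{gather}
A regular level satisfies $\Delta_l\le1/4$ and $\kappa\Delta_l\le1$.

\begin{lem}\label{lem:regular}
Under (A2), all large enough levels are regular. Under (A3) and \eqref{eq:tuning}, with $C_0$ large enough, every level $l\ge l_*$ is regular.
\end{lem}

\begin{proof}
We have $40T_l^2S^4\Delta_l\le1000\,S^62^{-l_*}2^{-3(l-l_*)/4}$, which settles the first requirement in both cases.

Assume (A2). If $\|g\|\le1$, then $\|P_t^*g-\pi(g)\|_1\le\alpha(t)$ by duality, so $\|P_t^*g-\pi(g)\|_2\le\sqrt{2\alpha(t)}$. Split a general centred $g$ according to whether $|g|\le K$. This gives
\[
\|P_t^*g\|_2\le K\sqrt{2\alpha(t)}+\|g\|_4^2/K.
\]
Optimizing over $K$ proves \eqref{eq:reg2} with $\zeta=2(2\alpha(\tau'))^{1/4}$. Take $n=10dl$ and $\tau'=\lfloor(t_l-1)/n\rfloor$. For large $l$ we have $\tau'\ge2^{l/9}$, and (A2) gives \eqref{eq:reg1}.

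Assume (A3) and \eqref{eq:tuning}. Take $\tau'=\tau$, $\zeta=0$ and $n=\lfloor(t_l-1)/\tau\rfloor$. For large $C_0$ we have $l_*\ge12$, so that $2^{(l-l_*)/8}\ge l/l_*$ and $t_l\ge C_0\tau(dl+\log M)$. Hence $n\ge9dl+\log_2M+1$. As $\alpha(t_l)\le4^{-n}$, \eqref{eq:reg1} follows.
\end{proof}

Lemma \ref{lem:energy} only places the law of the discretized chain within about $\eta_l$ of $\pi$. The next lemma shows that this law is nevertheless constant in time to a much higher accuracy, over the horizon that we use. The proof is an $L^2$ perturbation argument (compare \cite{negrea}), applied to a stopped version of the chain.

\begin{lem}\label{lem:meta}
Let $l$ be regular, and let $s,s'\in[t_l-1,T_l]$ be multiples of $\Delta_l$. Under $\Q^l_\mu$, the laws of $Z_s$ and $Z_{s'}$ are within $C\Delta_l^{9d}$ in total variation.
\end{lem}

\begin{proof}
Cut $[0,s]$ at the grid times $s_i=s-(n-i)\tau'$, $0\le i\le n$. This gives at most $n+1$ pieces. Let $a=1/(20(n+1))$. On each piece use the force $b(X_{\fl{t}{l}})$ until the energy accumulated on that piece reaches $a$, and the force $b(X_t)$ for the rest of the piece. This \emph{modified process} has total energy at most $1/20$. Let $\mathcal{E}$ be its density \eqref{eq:girsanov}.

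The modified process agrees with the discretized one unless a switch of force occurs, and a switch implies $A_l(s)\ge a$. Since $n+1\le T_l$, regularity gives $\eta_l^2/a\le\Delta_l$. By the Cauchy-Schwarz inequality, \eqref{eq:moments}, Lemma \ref{lem:energy} and the choice of $q$, a switch has probability at most
\begin{equation}\label{eq:switch}
2M^{1/2}\Delta_l^{q/4}\le2\Delta_l^{10d}.
\end{equation}

At the times $s_0,\dots,s_n$ the modified process is a Markov chain, whose kernel $\bar P$ does not depend on $s$. By \eqref{eq:moments} on a single piece,
\[
|\bar Pf(z)-P_{\tau'}f(z)|^2\le(e^a-1)P_{\tau'}(f^2)(z)\le\tfrac1{16}P_{\tau'}(f^2)(z).
\]
So $\bar P-P_{\tau'}$ and its adjoint have norm at most $1/4$ on $L^2(\pi)$. The law of the modified process at time $s_i$ has a density $g_i$ relative to $\pi$, given by
\[
g_i(Z_{s_i})=\E_\pi\Big[\frac{d\mu}{d\pi}(Z_0)\,\mathcal{E}\,\Big|\,Z_{s_i}\Big].
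\]
Thus $\|g_i\|_4\le Me^{3/40}\le2M$ by \eqref{eq:moments}, and $g_{i+1}=\bar P^*g_i$.

Define $g_i'$ in the same way from $s'$. The difference $g_i-g_i'$ is centred, so \eqref{eq:reg2} gives
\[
\|g_{i+1}-g_{i+1}'\|_2\le\tfrac12\|g_i-g_i'\|_2+4M\zeta .
\]
Therefore $\|g_n-g_n'\|_2\le4M2^{-n}+8M\zeta\le8\Delta_l^{9d}$. Combine this with \eqref{eq:switch} for $s$ and for $s'$.
\end{proof}

\begin{lem}\label{lem:pop}
If $l$ is regular, then $\E[(\xiB_l)^2]\le C\eta_l^2/N_l$.
\end{lem}

\begin{proof}
We drop the index $l$ from $\Delta,N,\eta,F,\Sigma$ and use the notation of Algorithm \ref{alg:pop}. Let $Y,Y'$ be generic members of the two populations before relabelling. Let $\mathcal{F}$ be generated by step 1, and set $g(y)=\Q^l_y(\Phi_{t_l+\Delta})$. Note that $M\alpha(t_l)\le\Delta^{9d}\le\eta^2$.

\emph{The conditional mean.} Relabelling does not change the sum
\[
\E[\xiB_l|\mathcal{F}]=\frac1N\sum_{i=1}^N\{g(Y_i')-g(Y_i)\}.
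\]
Its second moment is therefore
\begin{equation}\label{eq:condmean}
\big(\E[g(Y')]-\E[g(Y)]\big)^2+\frac{\Var[g(Y)]+\Var[g(Y')]}{N}.
\end{equation}
By Lemma \ref{lem:meta}, the first term is at most $C\Delta^{18d}\le C\eta^2/N$. For the second, let $\psi=\frac1m\sum_{i=0}^{m-1}P_{\Delta+i}\varphi$, so that $\|\psi\|\le1$ and $\pi(\psi)=\pi(\varphi)$. Then
\[
|g(y)-\pi(\varphi)|\le2\Hel(\PP_y,\Q^l_y)+|P_{t_l}\psi(y)-\pi(\psi)|.
\]
With $\nu=\mu P_{s-\Delta}\le M\pi$, Lemma \ref{lem:energy} gives $\nu((g-\pi(\varphi))^2)\le8\eta^2+4M\alpha(t_l)$. By the same lemma, the law of $Y$ is within Hellinger distance $\eta$ of $\nu$. Hence \eqref{eq:hell} gives $\Var[g(Y)]\le C\eta^2$. The same holds for $Y'$, so \eqref{eq:condmean} is at most $C\eta^2/N$.

\emph{The conditional variance.} Given $\mathcal{F}$, the pairs are independent. A pair that meets contributes zero to the sum, and any other pair contributes at most $2$ in absolute value. Thus $\E[\Var(\xiB_l|\mathcal{F})]$ is at most $4/N$ times the expected fraction of pairs that do not meet. It remains to bound this fraction by $C\eta^2$.

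Consider first a pair whose means $F(Y_i),F(Y_i')$ lie in the same cube. For each coordinate, the quadratic form of $\Sigma$ at $(y_1,y_2)\in\R^2$ is
\[
\sigma^2\Delta\int_0^1\Big(\Delta y_1\frac{1-e^{-\kappa\Delta t}}{\kappa\Delta}+y_2e^{-\kappa\Delta t}\Big)^2dt.
\]
The Gram matrix of the two functions of $t$ is continuous and positive definite for $\kappa\Delta\in[0,1]$. So $\Sigma\succeq C^{-1}\sigma^2\Delta^3I_{2d}$. The means are within $\sqrt{2d}\,\Delta^4$ of each other, and the maximal coupling fails with probability at most $C\sqrt d\,\Delta^{5/2}/\sigma\le C\eta^2$.

We now count the other pairs. For a cube $c$, let $n_c,n_c'$ be the numbers of means from the two populations in $c$, and let $Nf_c,Nf_c'$ be their expectations. The number of pairs with means in different cubes is $\sum_c(n_c-n_c')_+$. Let $\bar z$ be the mean of $\pi$. At most $(2\Delta^{-5}+2)^{2d}\le\Delta^{-12d}$ cubes meet the closed ball with centre $\bar z$ and radius $\Delta^{-1}$. Summing over these cubes,
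\[
\frac1N\sum_c\E|n_c-n_c'|\le\sum_c|f_c-f_c'|+\sum_c\sqrt{\frac{f_c+f_c'}{N}}\le C\Delta^{9d}+\sqrt{\frac{2\Delta^{-12d}}{N}}\le C\Delta^2,
\]
by Lemma \ref{lem:meta} and the Cauchy-Schwarz inequality. The remaining cubes contribute at most $\PP(|F(Y)-\bar z|>\Delta^{-1})$. Adding symmetric noise to $F(Y)$ does not decrease its distance from $\bar z$ with probability at least $1/2$. So this contribution is at most
\[
2\,\Q^l_\mu(|Z_{t_l}-\bar z|>\Delta^{-1})\le4\{R^2\Delta^2+M\alpha(t_l)\}+4\eta^2\le C\eta^2,
\]
by \eqref{eq:hell}, \eqref{eq:mix} and Chebyshev's inequality.
\end{proof}

\subsection{The First Term}

On a block, let $\mathsf{B}$ be the event that $|G_j-G_{j-1}|>c_j$ for some $\lambda<j\le l_*$.

\begin{lem}\label{lem:block}
Algorithm \ref{alg:block} has expected cost at most $Cl_*$, and Algorithm \ref{alg:coupled} has expected cost at most $C2^{l_*-\lambda}$. The cheap output of Algorithm \ref{alg:coupled} has the law of the output of Algorithm \ref{alg:block}, and the fine output has the law of $Z_h$ under $\Q^{l_*}_z$. The two outputs differ with probability at most $e\,\K^\lambda_z(\mathsf{B})+\K^{l_*}_z(\mathsf{B})$.
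\end{lem}

\begin{proof}
A round of Algorithm \ref{alg:block} accepts its proposal with probability $\bar w\ge e^{-2}$. The accepted path thus has law proportional to $\bar w\,\K^\lambda_z$. The expected cost of a round is at most $C+\sum_j2c_j\cdot C/c_j\le Cl_*$, and Wald's identity gives the first bound.

Let $\gamma=1/(1+e^{-\bar c})$, and note that $w\,\K^\lambda_z=e^{-\bar c}\K^{l_*}_z$. In one round of Algorithm \ref{alg:coupled}, the paths accepted by the cheap sampler have the sub-probability law $\gamma\bar w\,\K^\lambda_z$. Those accepted by the fine sampler have the sub-probability law
\[
\gamma\min\{1,w\}\K^\lambda_z+\gamma e^{-\bar c}(1-1/w)_+\K^{l_*}_z=\gamma w\,\K^\lambda_z=\gamma e^{-\bar c}\,\Q^{l_*}_z .
\]
This identifies both marginals and bounds the expected number of rounds by $C$. Each round costs at most $C2^{l_*-\lambda}$.

In one round, exactly one sampler accepts with probability $\gamma\K^\lambda_z(|\bar w-w|)$, and at least one accepts with probability at least $\gamma e^{-\bar c}$. The outputs agree if both accept in the first round in which either does. So they differ with probability at most $e^{\bar c}\K^\lambda_z(|\bar w-w|)$. To finish, use $|\bar w-w|\le(1+w)\mathbb{I}_{\mathsf{B}}$.
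\end{proof}

\begin{lem}\label{lem:cheap}
Under (A3) and \eqref{eq:tuning}, with $C_0$ large enough, the coupled cheap and fine chains separate with probability at most $C\eta_{l_*}^2$. In particular $\E[(\xiC)^2]\le C\eta_{l_*}^2$.
\end{lem}

\begin{proof}
Write $\Delta=\Delta_{l_*}$ and $T=T_{l_*}$. The level $l_*$ is regular by Lemma \ref{lem:regular}. Fix a block $[s,s+h]$ with coarse level $\lambda$. By Lemma \ref{lem:block}, the chains first separate on this block with probability at most
\begin{equation}\label{eq:sep}
\int\{e\,\K^\lambda_z(\mathsf{B})+\K^{l_*}_z(\mathsf{B})\}\,\Q^{l_*}_\mu(Z_s\in dz).
\end{equation}
Up to the factor $e$, each term is the probability of $\mathsf{B}$ under a \emph{hybrid} force. This force is $b(X_{\fl{t}{l_*}})$ before time $s$, and $\beta^\lambda$ or $\beta^{l_*}$ on the block. We estimate $\mathsf{B}$ under $\PP_\mu$ and then apply Lemma \ref{lem:stop}. Time integrals below are over the block.

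Let $u^j=(\beta^j-b(X))/\sigma$, $D_j=\int|u^j_t-u^{j-1}_t|^2dt$ and $a^2=4/(C_0l_*)$. We may assume $C_0\ge256$, so that $a\le1/8$. The difference $\beta^j_t-\beta^{j-1}_t$ is an increment of $\rho$ over a time of at most $\Delta_j=hc_j$. If $s<2k$, Minkowski's inequality and \eqref{eq:tuning} give
\[
\E_\pi[D_j^{q/2}]^{2/q}\le h^3c_j^2\Lambda_q^2/\sigma^2\le a^2c_j^2/4,
\]
and so $\PP_\mu(D_j>a^2c_j^2)\le M2^{-q}\le\Delta^8$. If $s\ge2k$, the same computation with exponent $8l_*$ and constant $\Gamma$ gives $\PP_\pi(D_j>a^2c_j^2)\le\Delta^8$. Then $\PP_\mu(D_j>a^2c_j^2)\le2\Delta^8$, by \eqref{eq:mix} and \eqref{eq:reg1}. Regularity also gives $16\eta_{l_*}^2\le1/4$, so Lemma \ref{lem:energy} yields $\PP_\mu(A_{l_*}(T)>1/16)\le M2^{-q}\le\Delta^8$. Hence the event
\[
E=\{A_{l_*}(T)\le1/16\}\cap\{D_j\le a^2c_j^2\text{ for all }\lambda<j\le l_*\}
\]
satisfies $\PP_\mu(E^c)\le Cl_*\Delta^8$.

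On $E$, the triangle inequality gives $(\int|u^j_t|^2dt)^{1/2}\le\frac14+a\le\frac12$ for all $\lambda\le j\le l_*$. In particular, both hybrid forces have energy less than $1$ on $E$. By \eqref{eq:girsanov},
\[
G_j-G_{j-1}=\int(u^j_t-u^{j-1}_t)\cdot dB_t-\frac12\int(u^j_t-u^{j-1}_t)\cdot(u^j_t+u^{j-1}_t)\,dt .
\]
On $E$ the last term is at most $c_j/2$ in absolute value. The stochastic integral has quadratic variation $D_j$. By the exponential martingale inequality, the probability that it exceeds $c_j/2$ in absolute value while $D_j\le a^2c_j^2$ is at most $2e^{-1/(8a^2)}\le2\Delta^8$. Thus $\PP_\mu(\mathsf{B}\cup E^c)\le Cl_*\Delta^8$.

Lemma \ref{lem:stop} now bounds \eqref{eq:sep} by $C\sqrt{l_*}\,\Delta^4$. There are at most $T/\Delta$ blocks, and $T\sqrt{l_*}\,\Delta^3\le\eta_{l_*}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Cost.} By Lemma \ref{lem:block}, $\xi_0$ has expected cost at most $Cl_*(k2^{l_0}+m2^{l_1})$. The expected costs of $\xiC$, $\xiD_l$ and $\xiB_l$ are at most $CT_{l_*}/\Delta_{l_*}$, $CT_l/\Delta_l$ and $CN_lT_l/\Delta_l$. By \eqref{eq:probs}, all the corrections together add at most $C$ to the expected cost.

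\emph{Part 1.} For a regular level, Lemmas \ref{lem:energy} and \ref{lem:pop} give
\begin{equation}\label{eq:sum}
\frac{\E[(\xiD_l)^2]}{p^{\mathrm{D}}_l}+\frac{\E[(\xiB_l)^2]}{p^{\mathrm{B}}_l}\le CT_l^2S^4\Delta_l2^{(l-l_*)/8}\le CS^62^{-l_*}2^{-5(l-l_*)/8}.
\end{equation}
All but finitely many levels are regular, and $|\xi_i|\le2$ for every $i$. Hence $\sum_{i\ge1}\E[\xi_i^2]/p_i<\infty$ and the variance is finite. By the Cauchy-Schwarz inequality, $\sum_i\E|\xi_i|<\infty$. The mean of $\widehat\pi(\varphi)$ is therefore the right-hand side of \eqref{eq:telescope}, which telescopes to $\lim_l\theta_l(2t_l)$. By Lemma \ref{lem:energy} and \eqref{eq:mix},
\[
|\theta_l(2t_l)-\pi(\varphi)|\le2\eta_l+M\alpha(2t_l)\longrightarrow0 .
\]
This proves unbiasedness.

\emph{Part 2.} Now every level is regular. Summing \eqref{eq:sum} and using Lemma \ref{lem:cheap} for $\xiC$ gives $\sum_{i\ge1}\E[\xi_i^2]/p_i\le CS^62^{-l_*}$. Next, $(\Phi_{2k}-\pi(\varphi))^2$ takes values in $[0,4]$. Compare the cheap chain in total variation with $\Q^{l_*}_\mu$, then with $\PP_\mu$, and then, from time $2k$ onwards, with $\PP_\pi$. This gives
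\[
\Var[\xi_0]\le\E[(\xi_0-\pi(\varphi))^2]\le\mathsf{v}_m(\varphi)+4\{C\eta_{l_*}^2+\eta_{l_*}+M\alpha(2k)\}\le\mathsf{v}_m(\varphi)+CS^62^{-l_*}.
\]
The correction is independent of $\xi_0$, and none of the constants $C$ depends on $C_0$. For $C_0$ large we obtain $\Var[\widehat\pi(\varphi)]\le\mathsf{v}_m(\varphi)+\delta$. Finally, $\mathsf{v}_m(\varphi)\le\Var_\pi(\varphi)$ by convexity, and (A3) gives
\[
\mathsf{v}_m(\varphi)\le\frac2m\sum_{i\ge0}4^{-\lfloor i/\tau\rfloor}\Var_\pi(\varphi)\le\frac{3\tau}{m}\Var_\pi(\varphi).
\]
This completes the proof.\qed

\subsection{Proofs of the Corollaries}\label{app:cor}

The gradient estimate in the next proof is obtained by the change of measure argument of Guillin and Wang \cite{guillin}.

\begin{lem}\label{lem:gap}
In the setting of Corollary \ref{cor:poincare}, let $\mu=\mathcal{N}(x_1,I_d)\otimes\mathcal{N}(0,I_d)$ with $x_1=x_0-\nabla U(x_0)$. Then (A1) and (A3) hold, with
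\[
\tau\le C\CP,\quad \log M\le Cd\log(e\CP),\quad R^2\le2d\CP,\quad \Lambda_r^2\le C\big(\sup_x\|\nabla^2U(x)\|_{\mathrm{F}}^2+r\big).
\]
\end{lem}

\begin{proof}
The force is Lipschitz, so there is no explosion. By tensorization, $\pi$ satisfies a Poincar\'e inequality with constant $\CP$. Hence it has all moments and $R^2\le2d\CP$. For fixed $x$, the map $v\mapsto|\nabla b(x)v|$ is $1$-Lipschitz, with Gaussian mean at most $\|\nabla^2U(x)\|_{\mathrm{F}}$. Gaussian concentration gives the bound on $\Lambda_r$.

Since $U(x)\le U(x_0)+|x-x_1|^2/2$, we have $d\mu/d\pi\le e^{U(x_0)}\int e^{-U}$. The ball of radius $\sqrt{2d\CP}$ about the mean of $\tilde\pi$ has $\tilde\pi$-mass at least $1/2$, and volume at most $(C\CP)^{d/2}$. So $\int e^{-U}\le2e^{-\inf U}(C\CP)^{d/2}$, which gives the bound on $M$.

For $z,z'\in\mathsf{Z}$, let $\chi:[0,1]\to\R^d$ be the cubic with $(\chi_0,\dot\chi_0)=z-z'$ and $\chi_1=\dot\chi_1=0$. If $Z'$ has law $\PP_{z'}$, then $Z=Z'+(\chi,\dot\chi)$ starts at $z$ and equals $Z'$ at time $1$. It solves \eqref{eq:dyn} with the force $b(X_t-\chi_t)+\ddot\chi_t+\dot\chi_t$, whose energy is at most $C|z-z'|^2$. For bounded $f$, \eqref{eq:moments} gives
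\[
|P_1f(z')-P_1f(z)|^2=\big|\E_z[(\mathcal{E}-1)f(Z_1)]\big|^2\le\big(e^{C|z-z'|^2}-1\big)\{P_1(f^2)-(P_1f)^2\}(z).
\]
So $P_1f$ is Lipschitz, and $|\nabla P_1f|^2\le C\{P_1(f^2)-(P_1f)^2\}$ almost everywhere. If $\pi(f)=0$, the Poincar\'e inequality yields
\[
\|P_1f\|_2^2\le C\CP\big(\|f\|_2^2-\|P_1f\|_2^2\big).
\]
Thus $\|P_1f\|_2^2\le\{1-(1+C\CP)^{-1}\}\|f\|_2^2$. This extends to centred $f\in L^2(\pi)$ by density, and iteration gives (A3).
\end{proof}

\begin{lem}\label{lem:gamma}
Assume the condition in Corollary \ref{cor:poincare}(b), and that $\Delta_{l_*}\le1/d$. With $h=\Delta_{l_1}$, we have $\Gamma\le Cl_*L\sqrt{dh}$ for (P1), and $\Gamma\le Cl_*Lh\sqrt d$ for (P2).
\end{lem}

\begin{proof}
Let $r=8l_*$ and $t\le h$. In this proof $\|\cdot\|_r$ is the norm of $L^r(\PP_\pi)$. Integration by parts gives $\tilde\pi(|\nabla U|^r)\le(d+r-2)\tilde\pi(|\nabla U|^{r-2})$, and likewise for the Gaussian. So $\|b(X_s)\|_r$ and $\|V_s\|_r$ are at most $\sqrt{d+r}$.

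Put $H_s=\nabla b(X_s)$ and $J_t=(H_t-H_0)V_t$. By It\^o's formula,
\[
J_t=-\int_0^t\nabla^3U(X_s)[V_s,V_s]\,ds+\int_0^t(H_s-H_0)(b(X_s)-V_s)\,ds+\sqrt2\int_0^t(H_s-H_0)\,dB_s .
\]
We bound the three terms in turn. For a unit vector $y$, the matrix $\nabla^3U(x)[y]$ has Frobenius norm at most $L$, and hence trace at most $L\sqrt d$. So for fixed $x$ and standard Gaussian $v$,
\[
\E|\nabla^3U(x)[v,v]|^2=\sum_{i=1}^d\big\{(\operatorname{tr}\partial_i\nabla^2U(x))^2+2\|\partial_i\nabla^2U(x)\|_{\mathrm{F}}^2\big\}\le3L^2d .
\]
Under $\PP_\pi$, $V_s$ is standard Gaussian and independent of $X_s$. Hypercontractivity for polynomials of degree two then bounds the first term by $CrLh\sqrt d$ in $L^r$. The second term has norm at most $4h\sqrt{d+r}$. For the third, use $\|H_s-H_0\|_{\mathrm{F}}\le L\int_0^s|V_{s'}|ds'$ and the Burkholder-Davis-Gundy inequality with constant $C\sqrt r$. This gives $C\sqrt{rh}\,Lh\sqrt{d+r}$. Altogether $\|J_t\|_r\le CrLh\sqrt d$.

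For (P1), $\dot\rho_t=J_t+H_0(V_t-V_0)+(H_0V_0-\dot\vartheta_t)$. Here $\|V_t-V_0\|_r\le C\sqrt{h(d+r)}$ and $|H_0V_0-\dot\vartheta_t|\le L\Delta_{l_*}|V_0|^2$. The last quantity has norm at most $CrL\Delta_{l_*}d\le CrL\sqrt{dh}$, because $\Delta_{l_*}\le\min\{h,1/d\}$.

For (P2), $\dot\rho_t=J_t+H_0(V_t-\tilde V_t)$. With suprema over the block, \eqref{eq:tilde} gives $|V_t-\tilde V_t|\le t\sup|\vartheta|$ and
\[
\sup|\vartheta|\le\sup|\tilde X-X_0|\le\int_0^h|V_s|\,ds+\frac{h^2}{2}\sup|\vartheta|.
\]
As $h\le1$, it follows that $\|V_t-\tilde V_t\|_r\le2h^2\sqrt{d+r}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poincare}]
\emph{Bounded functions.} Use (P0), (P1) and (P2) in cases (a), (b) and (c) respectively. Take $\mu$, $\tau$ and $M$ from Lemma \ref{lem:gap}, and let $\ell=\log(e\,dL\CP/(\epsilon\delta))$. Choose
\[
l_*=\lceil C_1\ell\rceil,\qquad k=\lceil C_0\tau(dl_*+\log M)\rceil,\qquad m=\lceil3\tau\epsilon^{-2}\rceil .
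\]
Then $q\le CC_1d\ell$ and $S\le CC_1\CP d\ell\epsilon^{-2}$. So the first condition in \eqref{eq:tuning} holds for a large universal $C_1$. Let $l_0,l_1\ge0$ be the least integers for which the bounds of Lemmas \ref{lem:gap} and \ref{lem:gamma} imply the last two conditions. Then $2^{l_0}\le C(d\ell^2)^{1/3}$, and in the three cases
\[
2^{l_1}\le C\mathsf{D}\ell^{2/3},\qquad 2^{l_1}\le C(L^2d\ell^3)^{1/4},\qquad 2^{l_1}\le C(L^2d\ell^3)^{1/5}.
\]
The constants here are polynomial in $C_1$, so $l_0,l_1\le l_*$ when $C_1$ is large. By Theorem \ref{thm:main}, the resulting estimator $\widehat\pi_\delta$ is unbiased and satisfies
\begin{equation}\label{eq:bounded}
\Var[\widehat\pi_\delta(f)]\le\epsilon^2\Var_\pi(f)+\delta\|f\|^2,\qquad f\in\mathcal{B}_b(\mathsf{Z}).
\end{equation}
Its expected cost is at most $C\CP(d^{4/3}+\mathsf{D}\epsilon^{-2})\ell^3$.

\emph{Truncation.} For $K>1$, let $K_j=2^jK$ and $\delta_j=K_j^{-p}$. Put $\varphi_0=[\varphi]_{K_0}$ and $\varphi_j=[\varphi]_{K_j}-[\varphi]_{K_{j-1}}$ for $j\ge1$. Draw $J\ge1$ with $\PP(J=j)=\omega_j\propto2^{-(p-2)j/2}$, and output
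\[
\widehat\pi_{\delta_0}(\varphi_0)+\omega_J^{-1}\,\widehat\pi_{\delta_J}(\varphi_J),
\]
with the two terms independent. For $j\ge1$ we have $|\varphi_j|\le K_{j-1}\mathbb{I}_{\{|\varphi|>K_{j-1}\}}$, so $\pi(\varphi_j^2)\le K_{j-1}^{2-p}$. By \eqref{eq:bounded}, the second moment of $\widehat\pi_{\delta_j}(\varphi_j)$ is at most $2K_{j-1}^{2-p}$. Clipping does not increase variance. The variance of the output is therefore at most
\[
\epsilon^2\Var_\pi(\varphi)+K^{2-p}+2\sum_{j\ge1}K_{j-1}^{2-p}/\omega_j\le\epsilon^2\Var_\pi(\varphi)+C(p)K^{2-p}.
\]
Its mean is $\sum_{j\ge0}\pi(\varphi_j)=\pi(\varphi)$. Choose $K$ with $C(p)K^{2-p}=\delta$. Replacing $\delta$ by $\delta_j$ then replaces $\ell$ by at most $C(p)(\ell+j)$. Since $\sum_j\omega_j(\ell+j)^3\le C(p)\ell^3$, the cost bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
By scaling we may assume $\|\varphi\|_p\le1$. Use (P0), $m=1$ and $l_*=\lceil C'\log(e/\delta)\rceil$, with the least $k,l_0,l_1$ allowed by \eqref{eq:tuning}. Then $q$, $\Lambda_q$, $k$, $S$, $2^{l_0}$ and $2^{l_1}$ are bounded by polynomials in $l_*$. So, for a constant $C'$ that depends on the model but not on $\delta$, all of \eqref{eq:tuning} holds and $l_0,l_1\le l_*$. We obtain \eqref{eq:bounded} with $\epsilon=1$, at an expected cost that is polynomial in $\log(e/\delta)$. The truncation argument above completes the proof.
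\end{proof}

\section{Algorithms}\label{app:algs}

Algorithms \ref{alg:block} and \ref{alg:coupled} use the notation of Section \ref{sec:block}. A path is only ever evaluated through finitely many Gaussian variables. These are generated when needed, conditionally on those already drawn.

\begin{alg}[One block of the cheap chain]\label{alg:block}
\textbf{Input}: $z$, $\lambda$ and a predictor.
\begin{enumerate}
\item Propose a path from $\K^\lambda_z$. Draw independent uniform variables $\Upsilon_j$ on $[0,1]$, for $\lambda<j\le l_*$.
\item If $\Upsilon_j\le e^{-2c_j}$, test $j$ is passed with no computation. Otherwise compute $G_j$ and $G_{j-1}$, and pass test $j$ if $\Upsilon_j\le\exp([G_j-G_{j-1}]_{c_j}-c_j)$.
\item If all tests are passed, \textbf{output} $Z_h$. Otherwise return to step 1.
\end{enumerate}
\end{alg}

\begin{alg}[One block of the coupled cheap and fine chains]\label{alg:coupled}
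\textbf{Input}: $z$, $\lambda$ and a predictor.
\begin{enumerate}
\item Draw $\Upsilon$ uniformly on $[0,1]$. Do (a) with probability $1/(1+e^{-\bar c})$, and (b) otherwise.
\begin{enumerate}
\item Draw a path from $\K^\lambda_z$, and compute $w$ and $\bar w$ from \eqref{eq:weights}. The cheap sampler accepts the path if $\Upsilon\le\bar w$. The fine sampler accepts it if $\Upsilon\le w$.
\item Draw a path from $\K^{l_*}_z=\Q^{l_*}_z$ and compute $w$. The cheap sampler rejects the path. The fine sampler accepts it if $\Upsilon>1/w$.
\end{enumerate}
\item Repeat step 1 independently until each sampler has accepted a path.
\item \textbf{Output}: for each sampler, the endpoint $Z_h$ of the first path that it accepted.
\end{enumerate}
\end{alg}

\begin{alg}[Coupling of two populations]\label{alg:pop}
\textbf{Input}: $l\ge l_*$. Put $s=t_l$ and $s'=2t_{l+1}-t_l$.
\begin{enumerate}
\item Run $2N_l$ independent chains of law $\Q^l_\mu$. Let $Y_1,\dots,Y_{N_l}$ be the states of the first $N_l$ chains at time $s-\Delta_l$. Let $Y_1',\dots,Y_{N_l}'$ be the states of the others at time $s'-\Delta_l$.
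\item Partition $\mathsf{Z}$ into half-open cubes of side $\Delta_l^4$. By sorting, relabel the $Y_i'$ so that $F_l(Y_i)$ and $F_l(Y_i')$ lie in the same cube for as many $i$ as possible.
\item Independently for each $i$, draw $(Z^i_0,Z'^i_0)$ from a maximal coupling of $\mathcal{N}(F_l(Y_i),\Sigma_l)$ and $\mathcal{N}(F_l(Y_i'),\Sigma_l)$, for instance the reflection coupling described in \cite{jacob}.
\item Continue each pair at level $l$ up to time $t_l+m-1$. Use common noise within a pair, and independent noise across pairs.
\item \textbf{Output}: $\displaystyle\xiB_l=\frac1{N_l}\sum_{i=1}^{N_l}\{\Phi_{t_l}(Z'^i)-\Phi_{t_l}(Z^i)\}$.
\end{enumerate}
\end{alg}

\end{document}
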